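# The Limits of Knapsack Relaxations for Contiguous Monotone Moldable Job Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for Contiguous Monotone Moldable Job Scheduling test a makespan guess with a multiple-choice knapsack problem and round its solution. Edler, Jansen and Ohnesorge (2026) obtain a ratio of about $1.4353+\varepsilon$ in this way. They ask whether $10/7$ is attainable and where the limit lies. We determine the limit of the knapsack approach for subquadratic dynamic programs. Consider any knapsack formulation in which the options of a job depend only on that job, the guess and the number $m\ge250$ of machines. We prove that if its table has at most $(m/50)^2$ entries, then it accepts an instance whose optimum is at least $15/11$ times the guess. A formulation with $14m+1$ entries matches this bound and gives a $(15/11+\varepsilon)$-approximation in time $O(nm\log\frac1\varepsilon)$. The formulation used by Edler et al. has gap exactly $10/7$. Finally, for $m\ge4$, no system of valid linear inequalities on the machine allotments has gap below $4/3$, and three inequalities attain $4/3$.

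**Keywords.** Scheduling, Lower Bounds, Knapsack, Approximation.

## 1 Introduction

An instance of Contiguous Monotone Moldable Job Scheduling (CMMJS) has $n$ jobs and $m$ identical machines. On $k\in[m]$ machines, job $j$ takes time $t_j(k)\in\mathbb Q_{>0}$. The time $t_j(k)$ is non-increasing in $k$, and the work $k\,t_j(k)$ is non-decreasing. A schedule chooses an *allotment* $\alpha\in[m]^n$ and runs each job $j$, without interruption, simultaneously on $\alpha_j$ machines. A machine handles one job at a time. The schedule is *contiguous* if the machines of each job form an interval. We write $\mathrm{OPT}$ for the least makespan of a contiguous schedule.

The non-contiguous variant has a PTAS [JT08, JL18], and the contiguous variant has a pseudo-polynomial $(\frac54+\varepsilon)$-approximation [JR19]. Both have enormous exponents. Work on fast algorithms builds on the $(\frac32+\varepsilon)$-approximation of Mounié, Rapine and Trystram [MRT07]. It was accelerated in [JL18, GJO23], and a ratio of exactly $\frac32$ was obtained in [WZC23]. Jansen and Ohnesorge [JO26] reached about $1.4593+\varepsilon$ in time $O(nm\log\frac1\varepsilon)$. Edler, Jansen and Ohnesorge [EJO26] sharpened the analysis of that algorithm to $\frac{2\sqrt e}{2\sqrt e-1}+\varepsilon\approx1.4353+\varepsilon$.

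The algorithms in [MRT07, JO26, EJO26] are dual approximations [HS87] with a common design. A knapsack problem either refutes the makespan guess or supplies an allotment, which is then turned into a schedule. The following definition captures this design. Throughout, the guess is scaled to $1$.

**Definition.** A *knapsack test* for $m$ machines consists of capacities $B\in\mathbb Z_{\ge0}^k$ and, for every processing time function, a finite set of *options*. An option has a size vector in $\mathbb Z_{\ge0}^k$ and a cost in $\mathbb R_{\ge0}$. A *selection* picks one option per job, with total size at most $B$ and total cost at most $1$. The test *accepts* an instance if a selection exists, and it must accept whenever $\mathrm{OPT}\le1$. Its *table size* is $T=\prod_i(B_i+1)$. Its *gap* is the supremum of $\mathrm{OPT}$ over all accepted instances.

The standard dynamic program keeps $T$ entries. Options need not correspond to allotments, and costs need not be related to work. They may depend on $m$ arbitrarily, but not on the other jobs. A dual approximation that rejects only when its test rejects cannot have a guarantee below the gap, whatever rounding it uses. Our main result is an unconditional lower bound in this model.

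**Theorem 1.** *Let $m\ge250$. Every knapsack test with $T\le(m/50)^2$ has gap at least $\frac{15}{11}$. Every knapsack test with $T\le m/2$ has gap at least $2-\frac{16}m$.*

For large $m$, the constant $\frac{15}{11}\approx1.3637$ is best possible.

**Theorem 2.** *There is a knapsack test with $T=14m+1$ and gap at most $\frac{15}{11}$. For every $\varepsilon>0$, it yields a $(\frac{15}{11}+\varepsilon)$-approximation for CMMJS in time $O(nm\log\frac1\varepsilon)$.*

The conclusion of [EJO26] asks whether a better placement strategy can round their partition to $\frac{10}7$. This is possible, and it is optimal for that partition.

**Theorem 3.** *For $m\ge4$, the test of [JO26, EJO26] has gap exactly $\frac{10}7$. Any of its solutions can be rounded to a contiguous schedule of makespan at most $\frac{10}7$ in time $O(nm)$.*

We also consider arbitrarily many constraints. A *linear test* is a family of inequalities $\sum_jf_i(t_j,\alpha_j)\le\beta_i$, with real-valued $f_i$, that hold for the allotment of every contiguous schedule of makespan at most $1$. It accepts if some allotment with all $t_j(\alpha_j)\le1$ satisfies them. Its gap is defined as above.

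**Theorem 4.** *For $m\ge4$, every linear test has gap at least $\frac43$. There is a linear test with three inequalities and gap exactly $\frac43$. For every $\varepsilon\in(0,1)$, there is a knapsack test with $T=O(m^2/\varepsilon)$ and gap at most $\frac43+\varepsilon$.*

Hence a table quadratic in $m$ is necessary and sufficient for a gap below $\frac{15}{11}$. All four theorems also hold for the non-contiguous variant. The lower bounds concern these relaxations and are not hardness results for CMMJS itself.

| Test | Table size | Gap | Reference |
|---|---|---|---|
| Two shelves | $m+1$ | $\le3/2$ | [MRT07] |
| Three classes | $2m+1$ | $\le1.4353$ | [JO26, EJO26] |
| Three classes | $2m+1$ | $=10/7$ | Theorem 3 |
| Any knapsack test | $\le m/2$ | $\ge2-16/m$ | Theorem 1 |
| Any knapsack test | $\le(m/50)^2$ | $\ge15/11$ | Theorem 1 |
| Five classes | $14m+1$ | $\le15/11$ | Theorem 2 |
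| Two capacities | $O(m^2/\varepsilon)$ | $\le4/3+\varepsilon$ | Theorem 4 |
| Any linear test | unrestricted | $\ge4/3$ | Theorem 4 |

*Table 1: Gaps of tests for CMMJS, for $m\ge250$.*

Unconditional bounds of a similar spirit are known for the number of inequalities in integer programs [KW15] and for approximation by pure dynamic programming [JS20]. They treat other problems and models. Our rounding takes the compression of jobs and the greedy insertion of small jobs from [MRT07]. From [JO26, EJO26] it takes the stacking of narrow jobs and the hyperbolic bound on the loads beneath one wide job. We add a step that widens already placed jobs until no machine is empty, which makes the hyperbolic bound effective down to $\frac43$.

**Organization of the Paper.** Section 2 proves Theorem 1, Section 3 proves Theorem 2, and Section 4 proves Theorem 4. Two rounding arguments are deferred to Appendices A and B. Appendix C proves Theorem 3.

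### 1.1 Preliminaries

We write $\langle a,\tau\rangle$ for the monotone job with $t(k)=a\tau/\min\{k,a\}$. It occupies each of its machines for time at least $\tau$.

A function $u\colon(0,1]\to[0,1]$ is *dual feasible* if $\sum_ix_i\le1$ implies $\sum_iu(x_i)\le1$; see [FS01]. For an allotment $\alpha$, put $\tau_j=t_j(\alpha_j)$ and $W_j=\alpha_j\tau_j$. Given dual feasible functions $u_1,\dots,u_k$, the test $R(u_1,\dots,u_k)$ asks for an allotment with all $\tau_j\le1$ and

$$\sum_jW_j\le m,\qquad\sum_j\alpha_ju_i(\tau_j)\le m\quad(i\in[k]).\tag{1}$$

Summing over the machines shows that every schedule of makespan at most $1$, contiguous or not, satisfies (1). So this is a linear test. If each $N_iu_i$ is integer-valued, it is also a knapsack test, with costs $W_j/m$ and table size $\prod_i(N_im+1)$.

## 2 A Lower Bound for Knapsack Tests

We first show that a test must spend part of its cost budget on very short jobs. Removing these jobs frees budget, which then pays for exchanges that produce an accepted instance with a large optimum. All makespan lower bounds in this section hold without contiguity.

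**Lemma 5.** *Consider a knapsack test with gap less than $2$ and a rational $\delta\in(0,1)$. Then $m$ copies of $\langle1,1-\delta\rangle$ have a selection of cost at most $1-\delta/4$.*

*Proof.* Choose an integer $N$ such that $\delta N$ is an integer and $\delta mN\ge2T$. Call $\langle1,1/N\rangle$ a *grain*. The test rejects $2mN$ grains, so every grain option with size vector zero costs more than $1/(2mN)$.

The $m$ given jobs together with $\delta mN$ grains have $\mathrm{OPT}=1$, and hence have a selection. At most $\sum_iB_i<T$ grains in it have a non-zero size vector. At least $\delta mN/2$ grains remain, and they cost more than $\delta/4$ in total. Delete all grains. ∎

Define the jobs

$$P=\langle1,\tfrac{10}{11}\rangle,\qquad x=\langle1,\tfrac5{11}\rangle,\qquad y=\langle1,\tfrac6{11}\rangle,\qquad y'=\langle3,\tfrac6{11}\rangle.$$

We call the copies of $P$ *pads*.

**Lemma 6.** *The following instances have $\mathrm{OPT}\ge\frac{15}{11}$:*

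1. *$m+1$ pads;*
2. *$m-2$ pads together with $y$ and $y'$;*
3. *$m-2r+1$ pads together with $4r$ copies of $x$, where $1\le r\le m/2$.*

*Proof.* In a schedule of smaller makespan, no pad shares a machine with another job. This settles the first instance. In the second, at most two machines remain. On one of them, $y'$ takes $\frac{18}{11}$. On both, it takes $\frac9{11}$ and shares a machine with $y$. In the third, at most $2r-1$ machines remain, so three copies of $x$ share a machine. ∎

*Proof of Theorem 1.* First let $T\le m/2$. We may assume that the gap is less than $2$ and apply Lemma 5 with $\delta=8/m$. At least $m/2$ jobs have size vector zero, and one of them costs at most $2/m=\delta/4$. Duplicating it gives a selection for $m+1$ jobs of length $1-\frac8m$. The gap is therefore at least $2-\frac{16}m$.

Now let $T\le(m/50)^2$, and suppose that the gap is less than $\frac{15}{11}$. Let $B_1$ be the largest capacity and $S$ the sum of the others. Greedily split all capacities into two groups whose sums differ by at most $B_1$. Both sums are at least $S/2$, so $T\ge S^2/4$. Thus

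$$S\le\frac m{25},\qquad B_1(S+1)\le T\le\frac{m^2}{2500}.\tag{2}$$

From now on, the *size* of an option means the first coordinate of its size vector. An option is *plain* if its other coordinates vanish. In any selection, at most $S$ jobs use options that are not plain.

By Lemma 5, there is a selection $\Pi$ for $m$ pads with cost at most $1-\frac1{44}$. At most $m/4$ pads in $\Pi$ cost more than $4/m$. So at least $m/2$ pads use a plain option of cost at most $4/m$. Among their options, let $o$ be one of least size, and call that size $p$. At least $m/2$ pads in $\Pi$ have size at least $p$, so

$$p\le\frac{2B_1}m\le\frac m{1250}.\tag{3}$$

**Claim 7.** $B_1<(m+1)p$. In particular, $p\ge1$.

*Proof of Claim.* Suppose that $B_1\ge(m+1)p$. Switch pads of size greater than $p$ to option $o$, until $p$ pads have been switched or no such pad is left. Then add a new pad with option $o$.

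If $p$ pads were switched, integrality shows that at least $p$ units of capacity were freed. Otherwise, all $m+1$ pads have size at most $p$. In both cases the first capacity is respected, and no other coordinate increases. The cost grows by at most

$$\frac{4(p+1)}m\le\frac4{1250}+\frac4{250}<\frac1{44}.$$

So $m+1$ pads are accepted, contradicting Lemma 6. ∎

A *bundle* consists of $y$, $y'$ and four copies of $x$. It has a contiguous schedule of makespan $1$ on four machines.

**Claim 8.** The jobs of a bundle have plain options whose total size $\sigma$ and total cost $c$ satisfy $\sigma+220pc<4p+1$.

*Proof of Claim.* The instance with $\lfloor m/4\rfloor$ bundles has a selection. In it, at least $n_0=\lfloor m/4\rfloor-S\ge m/5$ bundles use only plain options. By Claim 7, the sum of $\sigma+220pc$ over these bundles is less than $(m+221)p$. By (2) and (3),

$$(224+4S)p\le\frac{448(S+1)B_1}m<\frac m5.$$

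Therefore $n_0(4p+1)\ge(m-3-4S)p+m/5>(m+221)p$. The claim follows by averaging. ∎

Fix these options and put $\Delta=4p+1-\sigma$. This is an integer with $1\le\Delta\le5p$, and

$$c<\frac\Delta{220p}\le\frac1{44}.$$

**Case 1 ($y$ and $y'$ have total size at most $2p$):** In $\Pi$, replace two pads of size at least $p$ by $y$ and $y'$. No coordinate increases, and the cost grows by at most $c$. So the second instance of Lemma 6 is accepted.

**Case 2 ($y$ and $y'$ have total size at least $2p+1$):** The four copies of $x$ have total size at most $2p-\Delta$. In particular, $\Delta\le2p$. Put $r=\lceil p/\Delta\rceil$, so that $2r-1\le m/2$ by (3). Remove from $\Pi$ any $2r-1$ pads of size at least $p$. Add $4r$ copies of $x$, using each of the four options $r$ times. The size changes by at most

$$r(2p-\Delta)-(2r-1)p=p-r\Delta\le0.$$

The other coordinates do not increase. Since $r\Delta<p+\Delta\le3p$, the cost grows by at most $rc<\frac3{220}<\frac1{44}$. So the third instance of Lemma 6 is accepted.

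Both cases contradict the assumption on the gap. ∎

## 3 A Matching Knapsack Test

We first set up the rounding used for all our upper bounds. Fix $\lambda\in[\frac43,\frac32)$ and put $\theta=\lambda-1$. Then

$$1-\theta\le\lambda/2\le2\theta.\tag{4}$$

Fix an allotment with all $\tau_j\le1$ and $\sum_jW_j\le m$. We only run job $j$ on $k\le\alpha_j$ machines, and we then reserve time exactly $W_j/k$ for it. By monotonicity this suffices. The *load* of a machine is its total reserved time.

A job is *tall* if $\tau_j>\theta$. A tall job is a *single* if $\alpha_j=1$ and $\tau_j\le1-\theta$. A *block* is a contiguous schedule of some tall jobs within $[0,\lambda]$ on machines of their own. The number of these machines is its *width*. A block is

- *full* if its average load is at least $1$;
- *solid* if each machine is busy exactly during an interval starting at $0$, and the loads are non-increasing and at least $1-\theta$;
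- *level* if it is solid and its loads are equal.

The *initial block* of a tall job runs it alone on $\lceil W_j/\lambda\rceil$ machines. By (4), this block is level unless the job is a single. We write $M$ for the total width of the current blocks.

**Lemma 9.** *Suppose that the tall jobs are partitioned into blocks and one of the following holds.*

1. *$M\le m$, and the blocks arise from the initial blocks by stacking pairs of singles on one machine each.*
2. *$M=m$, and all blocks are full or level, except for at most one solid block and at most one single in its initial block.*

*Then a contiguous schedule of all jobs with makespan at most $\lambda$ can be computed in time $O(nm)$.*

The proof is in Appendix A. To apply the lemma, we merge blocks so that each merge saves exactly one machine.

*Proof of Theorem 2.* Let $\lambda=\frac{15}{11}$. In this proof we measure time in units of $\frac1{11}$. So the guess is $11$, the target is $15$, and a job is tall if $\tau_j>4$. Define $u$ as follows.

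| $\tau$ | $(0,4]$ | $(4,5]$ | $(5,6]$ | $(6,7]$ | $(7,11]$ |
|---|---|---|---|---|---|
| $14u(\tau)$ | $0$ | $6$ | $7$ | $8$ | $14$ |
| class | | $X$ | $Y$ | $Z$ | |

Numbers with sum at most $11$ include at most two that exceed $4$. If there are two, both are below $7$, and if one exceeds $6$, the other is below $5$. So $u$ is dual feasible, and $R(u)$ is a knapsack test with $T=14m+1$.

For each job, it suffices to consider the least number of machines that achieves time $h$, for each $h\in\{4,5,6,7,11\}$. The test is thus solved in time $O(nm)$. It remains to round an accepted allotment in time $O(nm)$. The approximation algorithm then follows by binary search, as in [MRT07, JO26].

The *debt* of a block of width $k$ is $14k-14\sum_j\alpha_ju(\tau_j)$, where the sum is over its jobs. By (1), the total debt is at least $14(M-m)$. A merge lowers the debt by $14$.

Write $X_a$ for a job of class $X$ with $\alpha_j=a$, and similarly $Y_a$ and $Z_a$. Their initial widths are at most $\lceil a/3\rceil$, $\lceil2a/5\rceil$ and $\lceil a/2\rceil$, respectively. The other tall jobs have width at most $\alpha_j$. Hence only the following initial blocks have positive debt.

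| Name | Jobs (debt) | Width | Work |
|---|---|---|---|
| single | $X_1$ (8), $Y_1$ (7), $Z_1$ (6) | 1 | $(4,7]$ |
| double | $X_2$ (2) | 1 | $(8,10]$ |
| triple | $Y_3$ (7), $X_4$ (4), $Z_3$ (4) | 2 | $(15,21]$ |
| quintuple | $Z_5$ (2) | 3 | $(30,35]$ |

First stack the jobs $X_1$ in pairs. We regard such a pair as a double: like $X_2$, it has debt $2$ and can also run on two machines within time $5$. Then stack the jobs of types $Y_1$ and $Z_1$ in arbitrary pairs, which gives level blocks without positive debt. At most two singles remain. If $M\le m$, apply Lemma 9(1).

Otherwise, merge until $M=m$. If $M=m+1$ and two singles remain, stack them into a level block. In every other situation, use one of the following merges if possible.

1. Stack an $X_1$ and a double on one machine.
2. Run three doubles one after another on two machines.
3. Stack two triples on three machines.
4. Stack two quintuples on five machines.

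Each merge respects the target $15$, saves one machine, and creates a block without positive debt. The second block is full, since its work exceeds $24$. The others are level.

Suppose that $M>m$ and no merge applies. An $X_1$ and the doubles together have debt at most $8$. There is at most one other single, one triple and one quintuple. The total debt is thus at most $8+7+7+2<28$. So $M=m+1$, and at most one single remains.

Without a single, or without a triple, the total debt would be at most $4+7+2=13$. So both exist. One more merge finishes the construction.

**Case 1 (a double exists):** Run the triple on three machines. On top of it, run the single on one machine and the double on the other two, in non-increasing order of time. The block is solid and replaces four machines by three.

**Case 2 (no double exists, but a quintuple does):** Let $W$ and $W'$ be the work of the quintuple and the triple. If $W/4+W'/3\le15$, run the quintuple on four machines and the triple on top of the first three. The block is solid and replaces five machines by four.

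Otherwise $3W+4W'>180$, and $W'\le21$ gives $W+W'>53$. Run the quintuple on five machines. On top of it, run the triple on three machines and the single on a fourth. The work exceeds $57$, so the block is full. It replaces six machines by five.

**Case 3 (neither exists):** The single and the triple have total debt at least $14$. So the triple is a $Y_3$, and the single is an $X_1$ or a $Y_1$. Run the triple on two machines and the single on top of the first. The makespan is at most $9+6=15$. The block is solid and replaces three machines by two.

When $M$ reaches $m$, at most one single remains, and Lemma 9(2) applies. ∎

## 4 Extension to Any Number of Constraints

*Proof of Theorem 4.* Let $k=\lfloor m/4\rfloor$, and define

$$A=\langle4k,\tfrac13\rangle,\qquad C=\langle1,\tfrac23\rangle,\qquad L=\langle1,1\rangle.$$

Consider the following multisets of jobs, each extended by $m-4k$ further copies of $L$:

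$$I=A+kC+2kL,\qquad F_1=3A,\qquad F_2=A+4kC,\qquad F_3=4kL.$$

Allot $4k$ machines to $A$ and one machine to $C$ and to $L$. With this allotment, each $F_i$ has a contiguous schedule of makespan $1$. Moreover,

$$4I=F_1+F_2+2F_3.$$

So the allotment of $I$ satisfies every inequality of every linear test.

Suppose that $I$ has a schedule, contiguous or not, of makespan less than $\frac43$. Then the copies of $C$ and $L$ use distinct machines. Let $A$ use $a$ machines.

- If $a\le k$, then $A$ takes at least $\frac43$.
- If $k<a\le2k$, then $A$ takes at least $\frac23$ and shares a machine with a copy of $C$ or $L$.
- If $a>2k$, then $A$ takes at least $\frac13$ and shares a machine with a copy of $L$.

Each case is a contradiction, which proves the lower bound.

For the upper bound, let $u_1$ and $u_2$ be $0$ on $(0,\frac13]$ and $1$ on $(\frac23,1]$. On $(\frac13,\frac23]$, put $u_1(\tau)=\frac12$ and $u_2(\tau)=\tau$. Both are dual feasible. Up to scaling and the values at breakpoints, $u_1$ is the GPU size function of [GJOT24], and $u_2$ appears in [FS01]. Appendix B proves the following lemma, using only the numbers $\alpha_j$ and $\tau_j$.

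**Lemma 10.** *Every solution of $R(u_1,u_2)$ can be rounded to a contiguous schedule of makespan at most $\frac43$.*

Finally, let $N$ be a multiple of $3$, and replace $u_2$ by $\lfloor Nu_2\rfloor/N$. This gives a knapsack test with $T=(2m+1)(Nm+1)$. In an accepted allotment, round every $\tau_j\in(\frac13,\frac23]$ down to a multiple of $1/N$. The rounded numbers satisfy $R(u_1,u_2)$. Apply Lemma 10 and stretch time by the factor $1+3/N$. The makespan is at most $\frac43+\frac4N$. ∎

## 5 Conclusion

The knapsack formulation of [JO26, EJO26] supports the ratio $\frac{10}7$ and nothing smaller. Changing the formulation gives $\frac{15}{11}$ in the same running time, and no knapsack test with a subquadratic table does better. Quadratic tables approach $\frac43$, which is the limit for all linear tests.

The lower bound of Theorem 4 does not cover knapsack tests whose options encode more than an allotment, such as starting times. We leave open the least table size at which such a test has gap below $\frac43$.

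## References

[EJO26] B. Edler, K. Jansen, F. Ohnesorge. Contiguous monotone moldable job scheduling. arXiv:2611.32688, 2026.

[FS01] S. P. Fekete, J. Schepers. New classes of fast lower bounds for bin packing problems. *Math. Program.* 91, 2001.

[GJO23] K. Grage, K. Jansen, F. Ohnesorge. Improved algorithms for monotone moldable job scheduling using compression and convolution. *Euro-Par*, 2023.

[GJOT24] S. B. Germann, K. Jansen, F. Ohnesorge, M. Tutas. 3/2-dual approximation for CPU/GPU scheduling. *SEA*, 2024.

[HS87] D. S. Hochbaum, D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. ACM* 34(1), 1987.

[JL18] K. Jansen, F. Land. Scheduling monotone moldable jobs in linear time. *IPDPS*, 2018.

[JO26] K. Jansen, F. Ohnesorge. A practical 73/50 approximation for contiguous monotone moldable job scheduling. *STACS*, 2026. arXiv:2601.02836.

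[JR19] K. Jansen, M. Rau. Closing the gap for pseudo-polynomial strip packing. *ESA*, 2019.

[JS20] S. Jukna, H. Seiwert. Approximation limitations of pure dynamic programming. arXiv:2012.12831, 2020.

[JT08] K. Jansen, R. Thöle. Approximation algorithms for scheduling parallel jobs: breaking the approximation ratio of 2. *ICALP*, 2008.

[KW15] V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154, 2015. arXiv:1311.3255.

[MRT07] G. Mounié, C. Rapine, D. Trystram. A 3/2-approximation algorithm for scheduling independent monotonic malleable tasks. *SIAM J. Comput.* 37(2), 2007.

[WZC23] F. Wu, X. Zhang, B. Chen. An improved approximation algorithm for scheduling monotonic moldable tasks. *Eur. J. Oper. Res.* 306(2), 2023.

## A Placing the Remaining Jobs

We prove Lemma 9. A job that is not tall is *small* if $W_j\le\theta$, and *wide* otherwise. Let $\ell_i$ be the load of machine $i$, and call $\lambda-\ell_i$ its *room*. The *deficit* of a set $U$ of machines is $D(U)=\sum_{i\in U}(1-\ell_i)$. At all times,

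$$\text{the unscheduled work is at most }D([m]).\tag{5}$$

Small jobs are added last. While one remains, (5) provides a machine with load below $1$. If the idle time of that machine in $[0,\lambda]$ is one interval, we put the job at the start of this interval.

Consider $k$ consecutive machines, each busy exactly during an initial interval, with least room $g\ge\theta$. A wide job *fits* on them if $W_j\le kg$. It can then run on $\min\{k,\alpha_j\}$ of them and finish at time $\lambda$.

### A.1 Sweeping

Take consecutive machines, each busy exactly during an initial interval, with loads in $[1-\theta,1]$. A *sweep* processes wide jobs in a given order. It places each job on the shortest prefix of the still unused machines on which the job fits. This prefix is the job's *group*. It has at most $\alpha_j$ machines, since $W_j\le\alpha_j\theta$. The sweep stops if a job fits on no prefix.

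**Lemma 11.**

1. *If a group has $k$ machines whose rooms were at most $G\le2\theta$, then its deficit after the placement is at most $-(k-1)(2\theta-G)$. In particular, no group has positive deficit.*
2. *If the sweep stops at job $j$ with unused machines $U$, then $W_j>D(U)+\theta$.*

*Proof.* A machine with room $g$ has deficit $g-\theta\le\theta$. Since $W_j>\theta$, this settles the first statement for $k=1$. For $k\ge2$, let $g$ be the least room among the first $k-1$ machines. Then $W_j>(k-1)g$, so the new deficit is less than

$$(g-\theta)+(k-1)(G-\theta)-(k-1)g\le-(k-1)(2\theta-G).$$

The second statement is clear for $U=\emptyset$. Otherwise, let $g$ be the least room in $U$. Then $D(U)+\theta\le g+(|U|-1)\theta\le|U|g<W_j$. ∎

### A.2 No Machine Is Empty

**Lemma 12.** *Consider a contiguous partial schedule within $[0,\lambda]$ that contains all tall jobs. Suppose that for some $p\in\{0,\dots,m\}$ we have $D([p])\le0$, and every machine $i>p$ is busy exactly during $[0,\ell_i]$. Suppose also that $\ell_i\in[1-\theta,1]$ for $p<i<m$, and that $\ell_m\in(\theta,1]$ if $p<m$. Then the schedule can be completed within $[0,\lambda]$.*

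*Proof.* If $p=m$, no job is unscheduled, by (5). Otherwise, sweep the remaining wide jobs over machines $p+1,\dots,m-1$. Suppose that the sweep stops at $j$, with unused machines $U$.

By (5) and Lemma 11(1), the unscheduled work is at most $D(U\cup\{m\})<D(U)+2\theta$. By Lemma 11(2), $j$ is the last wide job. Let $g$ be the least room in $U\cup\{m\}$. Each machine in $U$ has deficit at most $\theta$, machine $m$ has deficit at most $2\theta$, and one of these machines has deficit $g-\theta$. Hence

$$W_j\le D(U\cup\{m\})\le g+|U|\theta\le(|U|+1)g,$$

and $j$ fits on $U\cup\{m\}$.

Since $D([p])\le0$, the machine for each small job can be chosen beyond $p$. There the idle time is one interval. ∎

### A.3 The Tall Jobs Fit Side by Side

Call a job *light* if $\theta<W_j\le\lambda/2$. The *column layout* of a set of non-small jobs stacks the light jobs in pairs, on one machine per pair. At most one light job is left over and gets its own machine; we call it the *lone* job. Every other job runs alone on $\lceil W_j/\lambda\rceil$ machines. We call these pieces *columns*. All used machines have load in $(\lambda/2,\lambda]$, except that of the lone job.

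We need one analytical fact. Write $x^+=\max\{x,0\}$ and $\varphi(x)=\min\{1,(x-1)^+\}$.

**Observation 13.** *For $\omega\ge2$, we have $\sum_{i\ge1}\varphi(\omega/i)\le\frac34\omega-\frac12$.*

*Proof.* Each summand is convex in $\omega$ between consecutive even integers. So it suffices to check $\omega=2k$. There the sum is at most $k+\sum_{i=k+1}^{2k}\frac{2k-i}k=\frac{3k-1}2$. ∎

**Lemma 14.** *If the column layout of the tall jobs uses at most $m$ machines, then all jobs have a contiguous schedule of makespan at most $\lambda$.*

*Proof.* Go through the wide jobs, and add each one to the layout if the result still uses at most $m$ machines. Let $F$ be the set of wide jobs left over and $q$ the number of empty machines. Every $j\in F$ has $W_j>\lambda q$. It suffices to place $F$, because every machine will have one idle interval for the small jobs. Assume $F\ne\emptyset$.

**Case 1 ($q=0$):** Sort the columns by non-increasing load and apply Lemma 12.

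**Case 2 ($q\ge1$ and $|F|=1$):** Let $W>\lambda$ be the work of the job in $F$. While there is an empty machine and a column with load above $1$, give that column one more machine. For a pair, this separates its two jobs. For a job on $k$ machines, it is allowed because $\alpha_j\ge W_j>k$. Then sort the columns by non-decreasing load.

If no load exceeds $1$, the job fits on $[m]$, since $W\le\theta m$. So assume that no machine is empty. Suppose for a contradiction that the job fits on no prefix, that is,

$$i(\lambda-\ell_i)<W\qquad\text{whenever }\ell_i\le1.\tag{6}$$

Call a machine *low* if it carries the lone job or results from widening a one-machine column. Let $z$ be the number of low machines. Their loads lie in $(\theta,\lambda/2]$. Apart from the machine of the lone job, they form pairs with total load above $1$. Every other machine has load above $\frac23\ge1-\theta$, because widening a column of $k\ge2$ machines leaves its load above $k/(k+1)$.

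Each pair of low machines contributes at most $1-2\theta\le\frac13$ to $\sum_i(1-\theta-\ell_i)^+$, and so does the machine of the lone job. Also $W>\frac23z$, by (6) with $i=z$ if $z\ge1$. Therefore

$$\sum_i(1-\theta-\ell_i)^+\le\frac13\Big\lceil\frac z2\Big\rceil\le\frac{z+1}6<\frac W4+\frac16.$$

Put $\omega=W/\theta\ge2$. By (6), every machine satisfies

$$1-\ell_i\le(1-\theta-\ell_i)^++\theta\,\varphi(\omega/i).$$

Summing and applying Observation 13 gives

$$D([m])<\frac W4+\frac16+\frac{3W}4-\frac\theta2\le W,$$

which contradicts (5).

**Case 3 ($q\ge1$ and $|F|\ge2$):** Sort the columns by non-increasing load, with the empty machines last. Sweep $F$, in order of non-increasing work, over the machines with load in $(\lambda/2,1]$. Suppose that the sweep stops at a job of work $W$, with unused machines $U$. Let $V$ consist of $U$, the machine of the lone job if there is one, and the empty machines.

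The unscheduled work is at most $D(V)<D(U)+q+2\theta$. We have $W>D(U)+\theta$ by Lemma 11(2), and every job in $F$ has work above $\lambda q\ge q+\theta$. So the sweep stopped at the last job of $F$. In particular, the first job, whose work is at least $W$, was placed.

Suppose first that $U=\emptyset$. Since $D(V)\ge W>q$, the lone job exists. Let $s$ be its work. Then $q+\theta q<W\le q+1-s<q+2\theta$, so $q=1$. As $s\le2\theta$, we get $W\le2-s\le2(\lambda-s)$, and the job fits on $V$.

Now suppose that $U\ne\emptyset$, and let $g<\lambda/2$ be the room of its first machine. The rooms in the first group were at most $g$. So this group has $k\ge W/g>2$ machines, and $k-1\ge W/(2g)$. By Lemma 11(1), its deficit is at most

$$-\frac W{2g}(2\theta-g)\le\frac W2-\frac W{3g}.\tag{7}$$

If there is a lone job of work at most $g$, move it to the first machine of $U$. That machine then has load above $1$, and we remove it from $V$. If there is a lone job of work above $g$, its machine and the first machine of $U$ have total load above $\lambda$.

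In every case, $V$ is now an interval whose rooms are at least $g$. Its last $q'\ge1$ machines are empty, and the others have average load at least $\lambda/2$. We can place the job if $W\le\lambda q'$ or $W\le|V|g$. If neither holds, then

$$D(V)\le\frac\lambda2q'+\Big(1-\frac\lambda2\Big)|V|<\frac W2+\frac W{3g}.$$

The machines outside $V$ and the first group have total deficit at most $0$. With (7), this gives $D([m])<W$, contradicting (5). ∎

*Proof of Lemma 9.* Singles are light. So under the first assumption, the column layout of the tall jobs uses at most $M$ machines, and Lemma 14 applies.

Under the second assumption, place the full blocks first. Follow them by the exceptional solid block, the remaining level blocks and the single. Let $[p]$ consist of the full blocks and the machines of the solid block with load above $1$. Then Lemma 12 applies.

At most $\min\{n,3m\}$ jobs are not small. The construction sorts these jobs or their columns a constant number of times, and otherwise spends $O(m)$ time per job. So it runs in time $O(nm)$. ∎

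## B Three Inequalities Suffice

*Proof of Lemma 10.* Let $\lambda=\frac43$, and measure time in units of $\frac13$. So the guess is $3$ and the target is $4$. A block of width $k$ has *count debt* $2k-2\sum_j\alpha_ju_1(\tau_j)$ and *work debt* $3k-3\sum_j\alpha_ju_2(\tau_j)$. By (1), the totals are at least $2(M-m)$ and $3(M-m)$. A merge lowers them by $2$ and $3$.

Initial blocks with $\tau_j>2$ have no positive debt of either kind, and we never change them. A block of other tall jobs has count debt $2k-\sum_j\alpha_j$ and work debt $3k-\sum_jW_j$.

For $\tau_j\in(1,2]$, the *rank* of job $j$ is $b=\lceil W_j/2\rceil\le\alpha_j$. On $b$ machines, its time lies in $(1,2]$. Its initial width is $\lceil b/2\rceil$. The jobs of rank $1$ are the singles. Call a job *odd* if it has odd rank and is still in its initial block. The initial debts satisfy the following bounds.

- Only odd jobs can have positive count debt, and it is at most $1$.
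- An odd job of rank $b$ has work debt less than $(7-b)/2$. For $b=1$, it is less than $2$.
- A job of even rank $b$ has work debt less than $(4-b)/2$.

Stack the singles in pairs. If $M\le m$, apply Lemma 9(1). Otherwise we merge until $M=m$.

In this proof, a *double* is a pair of singles or a job of rank $2$, provided its work $W$ is less than $3$. Its work debt is less than $1$. It can run on two machines, taking time in $(1,W-1]$ on each. We use the following merges whenever possible.

1. Stack two odd jobs of equal rank $b\ge3$ on $b$ machines. The block is level, with work debt less than $4-b$. If this debt is positive, then $b=3$, and we call the block a *twin*.
2. Merge a twin and a single on three machines. The works $W_1\le W_2$ of the twin satisfy $4<W_1<\frac92$ and $W_2<5$. Start the first job at time $0$ on two machines, and let the second finish at time $4$ on all three. They do not overlap, since $\frac94+\frac53<4$. The third machine is free during $[0,\frac73]$ and takes the single. The work exceeds $9$, so the block is full.
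3. Merge two twins on five machines. Arrange both as in the previous merge, and reflect one in time and in machine order. They can then share their third machines. The work exceeds $16$, so the block is full.

No merge creates positive count debt. Suppose that $M>m$ and none applies. Then there are at least $2(M-m)$ odd jobs, and their ranks are distinct. There is at most one single or twin in total. Let $h$ be the number of doubles.

A *bridge* merges odd jobs of ranks $b<b'$ with $(b'-b)/2$ doubles. It runs the job of rank $b'$ on $b'$ machines. On top, it runs the other odd job on $b$ machines and each double on two, in non-increasing order of time. This saves one machine and gives a solid block without positive count debt. Its work exceeds $3b'+b-4$, so it is full if $b\ge5$.

**Case 1 ($M\ge m+2$):** There are at least four odd jobs. Let $b<b'$ be the two smallest of their ranks that are at least $5$. The single or twin and the odd job of rank $3$ contribute less than $4$ to the work debt. Hence

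$$6<4+\frac{7-b}2+\frac{7-b'}2+h.$$

So $h>\frac{b+b'}2-5\ge\frac{b'-b}2$. Build a full bridge and continue merging.

**Case 2 ($M=m+1$):** Let $b<b'$ be the two smallest ranks of odd jobs. If $h\ge(b'-b)/2$, build a bridge. Otherwise, write

$$h=\frac{b'-b}2-1-t$$

with an integer $t\ge0$. If the ranks $1$, $3$ and $5$ all occur, then $h=t=0$. In that situation, replace $(b,b')$ by $(3,5)$, which preserves the equation.

Write the works of the two jobs as $2(b-1)+e$ and $2(b'-1)+e'$, and those of the doubles as $2+e_i$. The numbers $e$, $e'$ and $e_i$ are positive. Let $E$ be the total work debt of all other blocks. Since the overall work debt is at least $3$,

$$e+e'+\sum_ie_i\le E+4-\frac{b+b'}2+h=E+3-b-t.\tag{8}$$

We claim that $t=0$, that $e+e'\le2$, and that $e'+e_i<1$ for all $i$.

- If $b=1$, there is no twin, and all other odd jobs have rank at least $7$. So $E\le0$. Since $e>1$, the claim follows from (8).
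- If we replaced the ranks, then $E<2$, $b=3$ and $h=t=0$. The claim follows from (8).
- Otherwise there is no single, and $E<1$. Then (8) forces $b=3$ and $t=0$, and its left side is less than $1$.

Run the job of rank $b'$ on $b'-1$ machines, where it takes $2+e'/(b'-1)$. On top, run the other odd job on $b$ machines and each double on two, in non-increasing order of time. These jobs need $b+2h=b'-2$ machines. The odd job on top takes

$$2-\frac{2-e}b\le2-\frac{e'}{b'-1},$$

and double $i$ takes at most $1+e_i<2-e'$. So the makespan is at most $4$. The block is solid and replaces $b'$ machines by $b'-1$.

When $M$ reaches $m$, Lemma 9(2) applies. ∎

## C The Gap of the Three-Class Partition

*Proof of Theorem 3.* Let $\gamma_j(h)$ be the least number of machines on which job $j$ takes time at most $h$. The test of [JO26, EJO26] allots one machine to each job with $t_j(1)\le\frac37$. Every other job chooses $\gamma_j(1)$, $\gamma_j(\frac47)$ or $\gamma_j(\frac37)$ machines, which are counted with weight $1$, $\frac12$ or $0$, respectively. The total work and the total weight must both be at most $m$.

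By monotonicity, this test accepts the same instances as $R(u)$, where $u$ is $0$ on $(0,\frac37]$, $\frac12$ on $(\frac37,\frac47]$ and $1$ on $(\frac47,1]$. Each of its solutions is a solution of $R(u)$.

For the lower bound, take $\langle1,\frac47\rangle$, $\langle3,\frac47\rangle$ and $m-2$ copies of $\langle1,\frac67\rangle$. With three machines for the second job and one for every other job, the weight is $m$ and the work is $(6m+4)/7\le m$. The argument for the second instance of Lemma 6 gives $\mathrm{OPT}\ge\frac{10}7$.

For the upper bound, let $\lambda=\frac{10}7$. We combine the merges of [JO26, Lemma 6] with Lemma 9. The debt of a block of width $k$ is now $2k-2\sum_j\alpha_ju(\tau_j)$, and the total debt is at least $2(M-m)$.

A job with $\tau_j\in(\frac37,\frac47]$ has initial width at most $\lceil2\alpha_j/5\rceil$. So positive debt occurs only for singles and for such jobs with $\alpha_j=3$ and width $2$, which we call triples. Each has debt $1$.

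Stack the singles in pairs. If $M\le m$, apply Lemma 9(1). Otherwise, while $M>m$ and two triples remain, stack them on three machines. This saves one machine and gives a level block of debt $0$.

If $M>m$ still holds, then $M=m+1$, and one single and one triple remain. Run the triple on two machines and the single on top of the first. This saves one machine and gives a solid block of makespan at most $\frac67+\frac47=\frac{10}7$. Now $M=m$, and Lemma 9(2) applies. ∎
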